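# The exact price of data-driven weights in derandomized conformal novelty detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal novelty detection can be derandomized by averaging e-values over $K$ random splits. Bashari et al. (2023) proposed weighting each split by a statistic of its unordered calibration and test scores, and normalizing the weights to sum to one. We show that normalization breaks false discovery rate (FDR) control, and we determine by how much. For a learner shared by all splits, the worst-case inflation is an explicit constant, exact at every reference and calibration sample size. Its supremum is the harmonic number $1+1/2+\dots+1/K$, whereas generic selection bounds give $K$. Both published weighting schemes attain the worst-case e-value inflation, and they can yield an FDR above $0.17$ at nominal level $0.1$ with $K=10$. The constant provides an optimal correction that needs no additional model fitting. The order $\log K$, with the same leading constant, persists when every split uses a different learner, and the inflation vanishes when discoveries are sufficiently numerous.

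## 1 Introduction

### 1.1 Background and motivation

Split-conformal methods detect outliers by fitting a model to part of a reference sample and comparing the test scores with those of the remaining calibration points. They control the FDR for arbitrary one-class classifiers (Bates et al., 2023). They also do so for classifiers that see the calibration and test points as an unordered pool, as in `AdaDetect` (Marandon et al., 2024).

Because the findings depend on the split, Bashari et al. (2023) average conformal e-values over $K$ splits and apply the eBH filter of Wang and Ramdas (2022). To increase power, they give more weight to splits whose models appear more accurate. The raw weight of a split does not distinguish its calibration points from the test points, so it says nothing about which is which.

The *normalized* weight, however, involves the other $K-1$ splits. These treat the two kinds of points differently: a calibration point of one split may be a training point of another, while a test point never is. This paper asks how much false evidence can enter through this channel.

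### 1.2 Main contributions

First, we find the exact worst-case mean $\Gamma_1$ of a weighted null e-value, over all distributions, learners and invariant weights common to the splits (Theorems 1 and 2). It is also the worst-case ratio of the FDR to its nominal level. It never exceeds $H_K=\sum_{k\le K}1/k$, and it can be arbitrarily close to $H_K$. The worst case occurs with a fixed score function, so letting the learner see the test data does not increase it.

Second, we obtain exact constants for two cheaper alternatives: capping the e-values, and averaging the best $d$ splits. The latter costs at most $1+\log(K/d)$. Dividing by the relevant constant restores finite-sample FDR control (Corollary 4).

Third, we show that the t-test and trimmed-mean weights of Bashari et al. (2023) attain $\Gamma_1$ and can violate FDR control (Theorem 5).

Finally, we allow a different learner on each split (Theorem 6). The inflation is still at most $(1+o(1))\log K$, and we identify a regime in which the uncorrected method is asymptotically valid (Corollary 7).

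### 1.3 Related work

Derandomizing an FDR procedure by averaging e-values (Vovk and Wang, 2021) is due to Ren and Barber (2024). The e-values and weights studied here are those of Bashari et al. (2023), whose invariance condition is still quoted as sufficient for adaptive weighting (Hennhöfer and Preisach, 2026). Their guarantee for fixed weights is unaffected by our results. Our treatment of a single split adapts the leave-one-out argument of Lee and Ren (2024).

Several methods avoid selection bias by building the choice of model into a symmetric procedure (Liang et al., 2024; Bai and Jin, 2024; Lee et al., 2025), or by designing leave-one-out weights (Li and Zhang, 2023). These works do not bound the error of weights normalized across random splits.

The closest quantitative results concern selection among prediction sets. Hegazy et al. (2025) show that selection probabilities within a given factor of a prior inflate the error by at most that factor, and that this is tight for generic sets. That argument gives $K$ for arbitrary weights and $K/d$ for the best $d$ splits. We reduce both to their logarithms, plus one.

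Yang and Kuchibhotla (2024) bound the coverage loss from choosing among $K$ pretrained models by an additive term of order $\sqrt{\log(2K)/n_{\rm cal}}$. Papamichalis et al. (2026) compute the coverage of the smallest of several independent conformal thresholds, a calculation similar to our lower bound. Both analyses use a fresh test point that is independent of the selection. Here the models and weights may depend on the test point, and the data need only be exchangeable. Our upper bound therefore uses a different, combinatorial argument.

## 2 Relevant technical background

### 2.1 Notation and problem setup

We observe reference inliers $X_1,\dots,X_n$ and $m$ test points $X_j$, $j\in\mathcal D_{\rm test}$. The test set contains $m_0$ inliers (nulls) and $m_1=m-m_0$ outliers, and $\pi_0=m_0/m$. For a rejection set $\mathcal R$, the FDR is the expectation of the number of rejected nulls divided by $\max\{1,|\mathcal R|\}$.

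Each of $K\ge2$ splits assigns $n_{\rm cal}$ reference points to calibration and the rest to training, with $1\le n_{\rm cal}<n$. We write
$$
c=n_{\rm cal}+1,\qquad N=n+1,\qquad q=c/N .
$$

**Assumption 1.** Given the outliers, the reference points and the null test points are exchangeable.

**Assumption 2.** The splits are uniform and the random seeds $\xi_1,\dots,\xi_K$ are identically distributed. All are independent of each other and of the data. A measurable rule $\mathcal A_k$ computes the score function $s^{(k)}$ and a raw weight $\tilde w^{(k)}\in(0,\infty)$ from three inputs: the $k$-th training sample, the unordered pool of the $k$-th calibration sample and the test points, and $\xi_k$.

Both assumptions hold throughout. We speak of a *common rule* if $\mathcal A_1=\dots=\mathcal A_K$. This covers Algorithms S3 and S4 (`E-AdaDetect`) of Bashari et al. (2023). It also covers drawing each split's model independently from a library, since that draw can be part of the seed.

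### 2.2 Review of weighted conformal e-values

Let $v^{(k)}(t)$ and $R^{(k)}(t)$ count the calibration and test scores of split $k$ that are at least $t$. For a parameter $\alpha_{\rm bh}\in(0,1)$, let $\hat t^{(k)}$ be the smallest pooled score $t$ such that
$$
\frac{m}{n_{\rm cal}}\cdot\frac{v^{(k)}(t)}{\max\{1,R^{(k)}(t)\}}\le\alpha_{\rm bh},\tag{1}
$$
or $+\infty$ if there is none. Define
$$
e_j^{(k)}=\frac{c\,\mathbb I\{s^{(k)}(X_j)\ge\hat t^{(k)}\}}{1+v^{(k)}(\hat t^{(k)})},\qquad
w^{(k)}=\frac{\tilde w^{(k)}}{\sum_{i}\tilde w^{(i)}},\qquad
\bar e_j=\sum_{k}w^{(k)}e_j^{(k)} .\tag{2}
$$

The eBH filter at level $\alpha$, applied to numbers $(e_j)$, rejects the largest set $\mathcal R$ on which $e_j\ge m/(\alpha|\mathcal R|)$. This set contains every other set with that property. It follows that (Wang and Ramdas, 2022)
$$
\mathrm{FDR}\le\frac{\alpha}{m}\sum_{j\text{ null}}\mathbb E[e_j].\tag{3}
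$$
We refer to eBH applied to $(\bar e_j)$ as the *uncorrected method*.

Bashari et al. (2023) use two raw weights. Both separate the $b$ largest pooled scores from the rest, where $b$ is a guess of $m_1$. The *t-test weight* is the absolute pooled-variance t-statistic comparing the two groups. The *trimmed-mean weight* is $\exp(-\hat\mu)$, where $\hat\mu$ is the sum of the lower group. Using its average instead would not change our results.

The proof of their Theorem 3.6 treats $w^{(k)}$ as a function of the unordered scores of split $k$. Their algorithms ensure this only for $\tilde w^{(k)}$.

A small example shows that the difference matters. Take $n=K=2$, $n_{\rm cal}=m=1$, i.i.d. continuous data, and $s(x)=x$. A split gives e-value $2$ if the test point exceeds its calibration point, and $0$ otherwise. Let the weight concentrate on the split with the smaller pooled maximum. The result is $2$ with probability $1$, $3/4$ or $0$, according to whether the test point is the largest, middle or smallest observation. Its mean is $7/6$.

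## 3 Method

### 3.1 Computing the price of data-driven weights

Fix integers $1\le\ell\le n_{\rm cal}$ and $1\le d\le K$. We consider two aggregates of e-values capped at $c/\ell$:
$$
\bar e_j^{\,\ell}=\sum_k w^{(k)}\min\{e_j^{(k)},c/\ell\},\qquad
\bar e_j^{\,\ell,d}=\frac1d\sum_{k\in\mathcal T_d}\min\{e_j^{(k)},c/\ell\}.
$$
Here $\mathcal T_d$ indexes the $d$ largest raw weights, with ties broken at random. The cap has no effect when $\ell=1$, so $\bar e_j^{\,1}=\bar e_j$.

Let $G_1,\dots,G_K$ be independent copies of the $\ell$-th smallest element of a uniform $n_{\rm cal}$-subset of $[n]$. Sort them as $G_{[1]}\ge\dots\ge G_{[K]}$, and define
$$
\Gamma_{\ell,d}=\frac{q}{\ell d}\,\mathbb E\big[G_{[1]}+\dots+G_{[d]}\big],\qquad \Gamma_\ell=\Gamma_{\ell,1}.\tag{4}
$$
Section S1 gives these constants as finite sums.

**Theorem 1.** For any common rule and any null $j$,
$$
\mathbb E[\bar e_j^{\,\ell}]\le\Gamma_\ell\qquad\text{and}\qquad \mathbb E[\bar e_j^{\,\ell,d}]\le\Gamma_{\ell,d}.
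$$
In particular, the uncorrected method has $\mathrm{FDR}\le\pi_0\alpha\Gamma_1$.

All proofs are in Section S2. The idea is to regard the test point as a hidden member of a known sample of size $N$. Each split bets on which point it is. A bet on a given point counts only if the split outranks competitors whose pools all contain that point. The conditions for doing so are nested across points, so a split can do no better than bet on the first $\ell$ points of its pool in a fixed order. This produces the variables $G_k$.

**Theorem 2.** Fix any $n,n_{\rm cal},K,\ell,d$. Take $m=m_0=1$, i.i.d. uniform data, the score $s(x)=x$, and $\alpha_{\rm bh}=\ell/c$. Then $\bar e_j^{\,\ell}=\bar e_j$, and there is a family of common rules, indexed by $\lambda>0$, such that $\mathbb E[\bar e_j^{\,\ell,d}]=\Gamma_{\ell,d}$ and, as $\lambda\to\infty$,
$$
\bar e_j\longrightarrow (c/\ell)\,B\quad\text{almost surely},\qquad B\sim\mathrm{Bernoulli}(\Gamma_\ell\,\ell/c).
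$$
Hence both bounds of Theorem 1 are sharp. Moreover, over all problems, levels and common rules, the supremum of $\mathrm{FDR}/\alpha$ for eBH applied to $(\bar e_j^{\,\ell})$ equals $\Gamma_\ell$.

To describe the size of these constants, let $\gamma_\ell=\mathbb E[\max_k W_k]/\ell$, where $W_1,\dots,W_K$ are i.i.d. $\mathrm{Gamma}(\ell,1)$.

**Proposition 3.** We have $\gamma_1=H_K$ and
$$
1\le\Gamma_\ell\le\gamma_\ell\le1+\sqrt{\frac{2\log K}{\ell}}+\frac{\log K}{\ell},
\qquad
\Gamma_{1,d}\le1+H_K-H_d\le1+\log\frac Kd .
$$
For fixed $K$ and $\ell$, $\Gamma_\ell\to\gamma_\ell$ as $n_{\rm cal}\to\infty$ and $q\to0$. Along any sequence of pairs $(K,\ell)$, $\gamma_\ell\to1$ if and only if $\ell/\log K\to\infty$.

### 3.2 Restoring FDR control

The next result follows from (3) and Theorems 1 and 2.

**Corollary 4.** For any common rule, eBH at level $\alpha$ applied to $(\bar e_j^{\,\ell}/\Gamma_\ell)$, or to $(\bar e_j^{\,\ell,d}/\Gamma_{\ell,d})$, has $\mathrm{FDR}\le\pi_0\alpha$. In the first procedure, no smaller divisor controls the FDR for all common rules and all $\alpha,\alpha_{\rm bh}$.

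The correction can be made small in two ways. One is to choose $\ell\gg\log K$. The cap is then inactive whenever at least $\ell-1$ calibration scores reach each threshold, and the method amounts to using level $(1-o(1))\alpha$. The other is to retain a fixed fraction $d/K$ of the splits. The correction then stays bounded as $K\to\infty$, so further splits can be added for stability.

### 3.3 Analyzing the t-test and trimmed-mean weights

The weights in Theorem 2 are chosen to be extremal. The two published schemes can be equally biased, even if the number of outliers is guessed correctly.

**Theorem 5.** Let $m_0,m_1\ge1$, and use either the t-test or the trimmed-mean weight with $b=m_1$. Let all observations be independent, with inliers uniform on $(1,2)$ and outliers uniform on $(3,4)$. There is a family of one-class learners, indexed by $\lambda$ and each returning an increasing score function, for which the following hold as $\lambda\to\infty$.

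(a) If $\alpha_{\rm bh}<1/n_{\rm cal}$, then $\mathbb E[\bar e_j]\to\Gamma_1$ for every null $j$.

(b) If $\alpha_{\rm bh}\le\alpha/2$ and $\alpha c(m_1+1)>m$, then the uncorrected method satisfies
$$
\liminf_{\lambda\to\infty}\mathrm{FDR}\ \ge\ \mathbb E\left[\frac{G_{[1]}}{G_{[1]}+1+(m_1+1)N/m_0}\right],
$$
where $G_{[1]}$ is defined with $\ell=1$.

In this construction, a split looks accurate when the most unusual reference points fall in its training set. Those are also the splits whose calibration scores are too low.

### 3.4 Using a different model on each split

The weighting experiments of Bashari et al. (2023) assign different models to different splits. Our last theorem covers this case.

**Theorem 6.** For arbitrary rules $\mathcal A_1,\dots,\mathcal A_K$ and any null $j$:

(a) $\mathbb E[\bar e_j^{\,\ell}]\le 2.72\,\Gamma_\ell$.

(b) For every real $\ell>0$,
$$
\mathbb E\big[\min\{\bar e_j,c/\ell\}\big]\le\left(1+\Big(\frac{1+\log K}{\ell}\Big)^{1/4}\right)^4 .
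$$

In part (b) the cap is applied after averaging. It therefore gives information about the uncorrected method.

**Corollary 7.** For arbitrary rules and any $r>0$, the uncorrected method satisfies
$$
\mathrm{FDR}\le\pi_0\alpha\left(1+\Big(\frac{m(1+\log K)}{\alpha rc}\Big)^{1/4}\right)^4+\mathbb P(1\le|\mathcal R|<r).
$$
In particular, $\mathrm{FDR}\le(1+o(1))\,\pi_0\alpha\log K$ as $K\to\infty$, uniformly in everything else.

The leading constant in the last bound is optimal, by Theorem 2 and Proposition 3. The first bound shows that the uncorrected method is asymptotically valid if it makes at least $r$ discoveries with probability tending to one, where
$$
\alpha rc/m\gg\log K .
$$
No weaker relation between these two quantities makes the inflation factor tend to one. Indeed, Theorem 2 has $m=r=1$, and $\alpha c$ can be taken arbitrarily close to $\ell$. The claim then follows from the last two statements of Proposition 3.

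## 4 Numerical illustration

We evaluate the formulas at the settings of the synthetic experiments of Bashari et al. (2023): $n=2000$, $n_{\rm cal}=m=1000$, $K=10$, $\alpha=0.1$ and $\alpha_{\rm bh}=0.01$. No simulation is involved.

| Aggregation ($\ell=1$) | Generic bound | Exact constant, rounded |
|---|---|---|
| Normalized weights | 10 | 2.36 |
| Best 5 splits | 2 | 1.44 |
| Best 8 splits | 1.25 | 1.12 |

With $m_1=9$ outliers, both conditions of Theorem 5(b) hold. Its lower bound is at least $\mathbb E[\psi(G_{[1]})]$, where $\psi(r)=r/(r+21.2)$. For $r\le8$,
$$
\mathbb P(G_1\ge r)=\prod_{i=0}^{r-2}\frac{1000-i}{2000-i}\ge0.98\cdot2^{1-r}.
$$
This gives the following lower bounds.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\mathbb P(G_{[1]}\ge r)$ | 1 | .998 | .939 | .729 | .468 | .267 | .142 | .073 |
| $\psi(r)-\psi(r-1)$ | .0450 | .0411 | .0377 | .0347 | .0321 | .0297 | .0276 | .0257 |

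The sum of the column products exceeds $0.175$. Either published weight can therefore give an FDR above $0.17$ at nominal level $0.1$. As $K\to\infty$, the bound increases, very slowly, to $\psi(1001)>0.97$.

## 5 Discussion

Invariance within each split does not remove the bias caused by comparing splits, but it reduces the worst case from $K$ to $H_K$. The selection inequality behind this result, Lemma S2, also applies to prediction. Suppose one picks the best of $K$ splits by any common criterion computed on the training part, and thresholds at the $\ell$-th largest calibration score. The miscoverage is then at most $\Gamma_\ell\,\ell/c$.

This work has three limitations. First, our examples are worst cases. They do not contradict the FDR control observed empirically by Bashari et al. (2023), and we have not studied the power of the corrected methods. Second, $\Gamma_\ell$ is the best divisor that works at all levels, and a smaller one may suffice at a particular $\alpha$. Third, for a fixed assignment of different models we have sharp asymptotics but no exact constant. We do not know whether $H_K$ remains an upper bound in that case.

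---

# Supplementary Material

## S1 Algorithmic details

The event $G_1\ge r$ means that fewer than $\ell$ elements of the random subset lie in $[r-1]$. Hence, for $r\in[N]$,
$$
g_r:=\mathbb P(G_1\ge r)=\binom{n}{n_{\rm cal}}^{-1}\sum_{i=0}^{\ell-1}\binom{r-1}{i}\binom{n-r+1}{n_{\rm cal}-i}.
$$
Since $\sum_{i\le d}G_{[i]}=\sum_r\min\{d,\#\{k:G_k\ge r\}\}$,
$$
\Gamma_{\ell,d}=\frac{q}{\ell d}\sum_{r=1}^{N}\mathbb E\min\{d,\mathrm{Bin}(K,g_r)\},\qquad
\Gamma_\ell=\frac q\ell\sum_{r=1}^{N}\big[1-(1-g_r)^K\big].\tag{S1}
$$

**Algorithm S1: Corrected weighted aggregation.**

1. Before seeing the data, fix a common rule, $K$, $\ell$, $\alpha_{\rm bh}$ and, optionally, $d$.
2. Draw $K$ independent splits. Compute their raw weights and the e-values in (2).
3. Form $\bar e_j^{\,\ell}/\Gamma_\ell$, or $\bar e_j^{\,\ell,d}/\Gamma_{\ell,d}$ if $d$ was specified, using (S1).
4. Apply eBH at level $\alpha$.

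## S2 Mathematical proofs

### S2.1 Reduction to a hidden label

Fix a null $j$. Insert $X_j$ into the sequence $X_1,\dots,X_n$ at an independent uniform position $U\in[N]$, obtaining $Z_1,\dots,Z_N$. Let $\mathcal G$ be generated by this sequence and the other test points. Let $C_k\subset[N]$ contain the positions of $X_j$ and of the $k$-th calibration sample, and put $Y_k=(C_k,\xi_k)$.

Write $P$ for the law of $Y=(C,\xi)$, where $C$ is a uniform $c$-subset of $[N]$ and $\xi$ is an independent seed. Put $P_u=P(\,\cdot\mid u\in C)$, and note that $P(u\in C)=q$.

**Lemma S1.** Conditionally on $\mathcal G$:

(i) $U$ is uniform on $[N]$, and given $U=u$ the $Y_k$ are i.i.d. with law $P_u$. Consequently $Y_k\sim P$, and given $Y_k$ the label $U$ is uniform on $C_k$.

(ii) $\tilde w^{(k)}$ is a function of $Y_k$. There is a set $\mathcal L_k(Y_k)\subseteq C_k$ such that, with $0/0=0$,
$$
e_j^{(k)}=c\,\mathbb I\{U\in\mathcal L_k(Y_k)\}/|\mathcal L_k(Y_k)|.
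$$
For a common rule, these functions do not depend on $k$.

*Proof.* By Assumption 1, the law of the variables generating $\mathcal G$ given $U=u$ does not depend on $u$. So $U$ is independent of $\mathcal G$. The splits and seeds are independent of $(U,\mathcal G)$, which gives (i).

Given $\mathcal G$, the set $C_k$ determines the training sample and the unordered pool. Thus $Y_k$ determines $s^{(k)}$ and $\tilde w^{(k)}$. Let $M(t)=\#\{u\in C_k:s^{(k)}(Z_u)\ge t\}$, and let $R_-(t)$ count the other test points with score at least $t$. Let $t^\circ$ be the smallest pooled score satisfying
$$
\frac m{n_{\rm cal}}\cdot\frac{M(t)-1}{1+R_-(t)}\le\alpha_{\rm bh},
$$
or $+\infty$ if there is none. This threshold is a function of $Y_k$.

For $t\le s^{(k)}(X_j)$, the displayed condition coincides with (1). Therefore $\hat t^{(k)}\le s^{(k)}(X_j)$ if and only if $t^\circ\le s^{(k)}(X_j)$. In that case the two thresholds are equal, and $1+v^{(k)}(\hat t^{(k)})=M(t^\circ)$. Take $\mathcal L_k=\{u\in C_k:s^{(k)}(Z_u)\ge t^\circ\}$. ∎

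Lemma S2 and the proofs of Theorems 1 and 6 are conditional on $\mathcal G$. We add independent random variables to the seeds when convenient.

### S2.2 The selection inequality

**Lemma S2.** Let $U,Y_1,\dots,Y_K$ be as in Lemma S1(i). Rank the $Y_k$ by a real measurable priority $f(Y_k)$, breaking ties by independent uniform variables included in the seeds. Let $\mathcal T$ index the $d$ highest. Suppose that $a(u,y)\in[0,1]$ and $\sum_{u\in C}a(u,y)\le\ell$ for every $y=(C,\xi)$. Then
$$
\mathbb E\sum_{k\in\mathcal T}a(U,Y_k)\le\frac1N\,\mathbb E\sum_{i\le d}G_{[i]} .
$$

*Proof.* Let $p_u(y)$ be the probability that a draw from $P_u$ outranks $y$. Because ties are broken at random, $p_u(Y)$ is uniform on $[0,1]$ under $P_u$.

Let $V_1,\dots,V_K$ be independent uniforms. Let $T$ be the $d$-th smallest of $V_2,\dots,V_K$, with $T=1$ if $d=K$. Given $U=u$ and $Y_1=y$, the number of splits that outrank the first is $\mathrm{Bin}(K-1,p_u(y))$. So $1\in\mathcal T$ with probability $\mathbb P(p_u(y)\le T)$. By symmetry,
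$$
\mathbb E\sum_{k\in\mathcal T}a(U,Y_k)=\frac KN\,\mathbb E[\Phi(T)],\qquad
\Phi(x)=\sum_{u=1}^N\mathbb E_{P_u}\big[a(u,Y)\,\mathbb I\{p_u(Y)\le x\}\big].\tag{S2}
$$

Fix $x\in[0,1]$ and let $A_u=\{y:p_u(y)\le x\}$, so that $P_u(A_u)=x$. Every $A_u$ is an upper set for the same ranking, so these sets are nested. Relabel $[N]$ so that $A_1\supseteq\dots\supseteq A_N$.

For any $y=(C,\xi)$, the labels $u$ with $y\in A_u$ now form an initial segment of $[N]$. Hence
$$
\sum_{u\in C}a(u,y)\,\mathbb I\{y\in A_u\}
\le\min\Big\{\ell,\sum_{u\in C}\mathbb I\{y\in A_u\}\Big\}
=\sum_{u\in C}\mathbb I\big\{y\in A_u,\ |C\cap[u-1]|<\ell\big\}.
$$
Taking expectations under $P$ and dividing by $q$ gives
$$
\Phi(x)\le\sum_{u=1}^N P_u\big(Y\in A_u,\ |C\cap[u-1]|<\ell\big)\le\sum_{u=1}^N\min\{x,g_u\}.\tag{S3}
$$
The last step uses that, under $P_u$, the set $C\setminus\{u\}$ is a uniform $n_{\rm cal}$-subset of the other $n$ labels. The right side of (S3) does not depend on the relabeling, so the bound holds for every $x$.

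Finally, $K\,\mathbb E\min\{T,g\}=K\,\mathbb P(V_1\le T,\ V_1\le g)$. This is the expected number of the $d$ smallest $V_k$ that lie below $g$, namely $\mathbb E\min\{d,\mathrm{Bin}(K,g)\}$. Substituting (S3) into (S2) and comparing (S1) with (4) proves the lemma. ∎

### S2.3 Proof of Theorem 1

Put $a(u,y)=\mathbb I\{u\in\mathcal L(y)\}\min\{1,\ell/|\mathcal L(y)|\}$. This function satisfies the hypotheses of Lemma S2, and
$$
\min\{e_j^{(k)},c/\ell\}=(c/\ell)\,a(U,Y_k).
$$
Using the raw weight as the priority gives $\mathbb E[\bar e_j^{\,\ell,d}]\le\Gamma_{\ell,d}$.

For normalized weights we use the standard exponential race. Add an independent $\mathrm{Exp}(1)$ variable $\zeta_k$ to each seed, and take the priority $\tilde w^{(k)}/\zeta_k$. Given everything else, split $k$ ranks first with probability $w^{(k)}$. If $k^*$ denotes the winner, then
$$
\mathbb E[\bar e_j^{\,\ell}]=(c/\ell)\,\mathbb E[a(U,Y_{k^*})]\le\Gamma_\ell
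$$
by Lemma S2 with $d=1$. The FDR bound follows from (3). ∎

### S2.4 Proofs of Theorem 2 and Corollary 4

Let $T_k$ be the $\ell$-th largest pooled score of split $k$, and set $\tilde w^{(k)}=\exp(-\lambda T_k)$. Since $\lfloor\alpha_{\rm bh}n_{\rm cal}\rfloor=\ell-1$, the threshold $t^\circ$ in Lemma S1 equals $T_k$. Call split $k$ *successful* if $X_j\ge T_k$. Then $e_j^{(k)}$ equals $c/\ell$ for a successful split and $0$ otherwise, so the cap is inactive.

If $k$ is successful and $k'$ is not, then $T_k\le X_j<T_{k'}$. Successful splits therefore have strictly larger raw weights, and the ratio diverges as $\lambda\to\infty$. Writing $S$ for the number of successful splits, we get
$$
\bar e_j^{\,\ell,d}=\frac{c}{\ell d}\min\{d,S\},\qquad \bar e_j\to\frac c\ell\,\mathbb I\{S\ge1\}.
$$

The rank $r$ of $X_j$ among all $N$ points, counted from the top, is uniform. A split succeeds exactly when fewer than $\ell$ of the $r-1$ larger points are used for calibration. Thus $S\sim\mathrm{Bin}(K,g_r)$ given $r$. By (S1), $\mathbb E[\bar e_j^{\,\ell,d}]=\Gamma_{\ell,d}$ and $\mathbb P(S\ge1)=\Gamma_\ell\ell/c$. Bounded convergence gives $\mathbb E[\bar e_j]\to\Gamma_\ell$.

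Now apply eBH to $\bar e_j/\Gamma'$, for some $\Gamma'>0$, at a level $\alpha>\Gamma'\ell/c$. The FDR tends to $\mathbb P(S\ge1)=\Gamma_\ell\ell/c$. Taking $\Gamma'=1$ and $\alpha\downarrow\ell/c$ shows that the supremum of $\mathrm{FDR}/\alpha$ is at least $\Gamma_\ell$. Taking $\Gamma'<\Gamma_\ell$ and $\alpha\in(\Gamma'\ell/c,\Gamma_\ell\ell/c)$ shows that a smaller divisor fails. The matching upper bounds follow from Theorem 1 and (3). ∎

### S2.5 Proof of Proposition 3

Independently for each $k$, draw $n$ uniform variables and mark $n_{\rm cal}$ of them at random. Let $B_k$ be the $\ell$-th smallest marked value, and realize $G_k$ as its rank among all $n$ values. Then
$$
B_k\sim\mathrm{Beta}(\ell,c-\ell),\qquad B_k\mid G_k\sim\mathrm{Beta}(G_k,N-G_k).
$$
Multiplying $B_k$ by an independent $\mathrm{Gamma}(c,1)$ variable gives $W_k\sim\mathrm{Gamma}(\ell,1)$ with $\mathbb E[W_k\mid G_k]=qG_k$. In particular $q\,\mathbb E G_k=\ell$, so $\Gamma_\ell\ge1$.

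The sum of the $d$ largest coordinates is a convex function. By Jensen's inequality,
$$
\Gamma_{\ell,d}\le\frac1{\ell d}\,\mathbb E\sum_{i\le d}W_{[i]}.
$$
For $d=1$ this reads $\Gamma_\ell\le\gamma_\ell$. For $\ell=1$ we have $\mathbb E W_{[i]}=H_K-H_{i-1}$, whose average over $i\le d$ is $1+H_K-H_d$.

The conditional second moment is
$$
\mathbb E[W_k^2\mid G_k]=\frac{c(c+1)\,G_k(G_k+1)}{N(N+1)}\le q^2(1+1/c)\,G_k(G_k+1).
$$
Together with $q^2\mathbb E G_k^2\le\mathbb E W_k^2=\ell(\ell+1)$, this gives $\mathbb E(W_k-qG_k)^2\le\ell(\ell+1)/c+2q\ell$. The convergence $\Gamma_\ell\to\gamma_\ell$ follows.

For $0<\theta<1$, we have $\log\mathbb E\exp\{\theta(W_k-\ell)\}\le\ell\theta^2/\{2(1-\theta)\}$. The usual maximal inequality gives
$$
\mathbb E\max_kW_k-\ell\le\frac{\log K}\theta+\frac{\ell\theta}{2(1-\theta)}.
$$
The minimum over $\theta$ is $\log K+\sqrt{2\ell\log K}$. This proves the upper bound on $\gamma_\ell$, and shows that $\gamma_\ell\to1$ when $\ell/\log K\to\infty$.

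Conversely, suppose that $\log K\ge\delta\ell$ along a subsequence, for some $\delta>0$. We may assume that $\ell$ is constant or diverges. If it is constant, $\gamma_\ell$ is at least its value at $K=2$, which exceeds one. If it diverges, choose $\epsilon>0$ with $\epsilon-\log(1+\epsilon)<\delta$. Cramér's theorem gives $K\,\mathbb P(W_1>(1+\epsilon)\ell)\to\infty$, so $\liminf\gamma_\ell\ge1+\epsilon$ along the subsequence. ∎

### S2.6 Proof of Theorem 5

Let $I_k\subset[n]$ be the $k$-th calibration set, and write $\Sigma(I)=\sum_{i\in I}X_i^\lambda$.

*The learners.* For the trimmed-mean weight, use the fixed score $s(x)=x^\lambda$. The upper group consists of the outliers. The null test points contribute equally to all splits, so $w^{(k)}\propto\exp\{-\Sigma(I_k)\}$.

For the t-test weight, use
$$
s^{(k)}(x)=\mathbb I\{x>2\}+a_kx,\qquad a_k=\exp\{-\Sigma([n]\setminus I_k)\},
$$
which depends only on the training data. The upper group again consists of the outliers, and $\tilde w^{(k)}=(1+a_k\Delta_k)/(a_k\sigma_k)$. Here $\Delta_k\in(1,3)$ and $\sigma_k>0$ are the difference of means and its standard error computed from the raw observations. Neither depends on $\lambda$, and $a_k\le1$. So again $w^{(k)}\propto\exp\{-\Sigma(I_k)\}$, up to factors that stay bounded away from $0$ and $\infty$ as $\lambda$ grows.

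*The limit.* For distinct sets $I,I'$, we have $\Sigma(I)-\Sigma(I')\to+\infty$ if the largest observation in their symmetric difference belongs to $I$. Almost surely, the weights therefore concentrate on the splits that use one particular calibration set $I^*$. This set satisfies
$$
\tau:=\max_{i\in I^*}X_i=\min_k\max_{i\in I_k}X_i .
$$
Since the scores are increasing, the e-values of a split do not depend on $\lambda$, and they agree for splits with the same calibration set. Hence $\bar e_j\to e_j^*$, the e-value obtained with $I^*$.

The rank of $\tau$ among the reference points, counted from the top, has the law of $G_{[1]}$. It is independent of their order statistics. Let $M_0$ count the null test points above $\tau$, and put $\kappa=m_0/N$. Given that the rank is $g$, we have $2-\tau\sim\mathrm{Beta}(g,N-g)$, and so
$$
\mathbb E[M_0\mid g]=\kappa g,\qquad \mathbb E[M_0(M_0-1)\mid g]\le\kappa^2g(g+1).\tag{S4}
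$$

The score of the smallest test point above $\tau$ satisfies (1) for $I^*$. Thus all $m_1+M_0$ test points above $\tau$ reach its threshold. Let $R^*\ge m_1+M_0$ and $v$ count the test and calibration points that reach it. These $R^*$ test points have $e_j^*=c/(1+v)$, and (1) gives $v\le\alpha_{\rm bh}n_{\rm cal}R^*/m$.

*Part (a).* Here $v<1$, so $e_j^*=c\,\mathbb I\{X_j>\tau\}$. For a null $j$ its mean is $c\,\mathbb E[G_{[1]}]/N=\Gamma_1$. Bounded convergence gives the claim.

*Part (b).* Suppose that $M_0\ge1$. If $v=0$, then $c>m/\{\alpha(m_1+1)\}\ge m/(\alpha R^*)$. If $v\ge1$, then $1+v\le2v<\alpha cR^*/m$. In both cases,
$$
\frac{c}{1+v}>\frac{m}{\alpha R^*}.
$$
For all large $\lambda$, eBH therefore rejects at least these $R^*$ points. Its false discovery proportion is then at least $M_0/(m_1+M_0)$. This bound is trivial when $M_0=0$.

By the Cauchy–Schwarz inequality and (S4),
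$$
\mathbb E\Big[\frac{M_0}{m_1+M_0}\,\Big|\,g\Big]\ge\frac{\mathbb E[M_0\mid g]^2}{\mathbb E[M_0(m_1+M_0)\mid g]}\ge\frac{g}{g+1+(m_1+1)/\kappa}.
$$
Fatou's lemma completes the proof. ∎

### S2.7 Proof of Theorem 6

*Part (a).* Use the exponential race of Section S2.3, and let $a_k$ be the function $a$ associated with rule $k$. Let $p_{i,u}(x)$ be the probability under $P_u$ that rule $i$ yields a priority above $x$. Let $\bar p_u(x)$ be its average over $i\in[K]$.

Given $U=u$, split $k$ with priority $x$ wins with probability
$$
\prod_{i\ne k}\{1-p_{i,u}(x)\}\le\Big(\frac{K\{1-\bar p_u(x)\}}{K-1}\Big)^{K-1}\le2.72\,\{1-\bar p_u(x)\}^{K-1},
$$
by the arithmetic–geometric mean inequality. Multiply by $a_k(U,Y_k)$, sum over $k$, and take expectations. The right side becomes $2.72$ times the corresponding quantity for the common rule that draws one of $\mathcal A_1,\dots,\mathcal A_K$ uniformly at random. Theorem 1 applies to that rule.

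*Part (b).* Fix $\epsilon,\delta\in(0,1)$, and put
$$
\mu_0=\frac{1+\log K}{\epsilon^2},\qquad L=\lceil\mu_0/q\rceil,\qquad\mu=qL\ge\mu_0 .
$$
We will show that
$$
\mathbb E\min\{\bar e_j,c/\ell\}\le\frac{\mu_0}{\delta\ell}+\frac1{(1-\delta)(1-\epsilon)^2}.\tag{S5}
$$
The theorem then follows by minimizing over $\delta$ and then over $\epsilon$, each time using $\min_{0<x<1}\{A/x+B/(1-x)\}=(\sqrt A+\sqrt B)^2$. If $L>N$, then $c<\mu_0$ and (S5) is trivial. Assume that $L\le N$.

*Step 1: replacing the normalizer.* Let $F_{k,u}$ be the distribution function of $\tilde w^{(k)}$ under $P_u$, and let $Q_{k,u}$ be its left-continuous inverse. Draw $V_k$ uniformly between $F_{k,U}(\tilde w^{(k)}-)$ and $F_{k,U}(\tilde w^{(k)})$, independently over $k$. Given $U$, the variable $V_k$ is uniform and $\tilde w^{(k)}=Q_{k,U}(V_k)$ almost surely (Rüschendorf, 2009).

The pairs $(Y_k,V_k)$ are independent given $U$. Therefore $V_1,\dots,V_K,U$ are independent, and $(V_i)_{i\ne k}$ is independent of $(U,Y_k)$.

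Let $z_k>0$ be the $L$-th smallest of the numbers $Q_{k,u}(V_k)$, $u\in[N]$. Define
$$
D_u=\sum_k\big(z_k-Q_{k,u}(V_k)\big)_+ .
$$
For each $k$, at most $L-1$ labels $u$ contribute, so $\sum_uD_u\le(L-1)\sum_kz_k$. Since $U$ is uniform and independent of the $V_k$, Markov's inequality gives
$$
\mathbb P\Big(D_U>\delta\sum_kz_k\Big)\le\frac{L-1}{\delta N}\le\frac{\mu_0}{\delta c}.
$$
Outside this event, for every $k$,
$$
\sum_i\tilde w^{(i)}=\sum_iz_i-D_U+\sum_i(\tilde w^{(i)}-z_i)_+\ \ge\ (1-\delta)\Big(\tilde w^{(k)}+\sum_{i\ne k}z_i\Big).
$$
Put $\phi_k(x)=\mathbb E[x/(x+\sum_{i\ne k}z_i)]$. Lemma S1 gives $\mathbb E[e_j^{(k)}\mid Y_k]\le1$. Combining this with the independence noted above,
$$
\mathbb E\min\{\bar e_j,c/\ell\}\le\frac{\mu_0}{\delta\ell}+\frac1{1-\delta}\sum_k\mathbb E\,\phi_k(\tilde w^{(k)}).\tag{S6}
$$

*Step 2: comparing $\tilde w^{(k)}$ with $z_k$.* Fix $k$ and $x>0$. We have $z_k\le x$ exactly when $V_k\le F_{k,u}(x)$ for at least $L$ labels $u$. So $\mathbb P(z_k>x)$ is the $L$-th smallest of the numbers $1-F_{k,u}(x)$. Let $J$ index the $L$ smallest of these numbers, and put $M=|C_k\cap J|$. Then
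$$
\mathbb E\big[M\,\mathbb I\{\tilde w^{(k)}>x\}\big]=q\sum_{u\in J}\{1-F_{k,u}(x)\}\le\mu\,\mathbb P(z_k>x).
$$

Set $\theta=-\log(1-\epsilon)$ and $h=(\mu\epsilon-\log K)/\theta>0$. The variable $M$ is hypergeometric, so it is dominated by $\mathrm{Bin}(L,q)$ in convex order (Hoeffding, 1963, Theorem 4). Hence $\mathbb E\exp(-\theta M)\le\exp(-\mu\epsilon)$. Using $y_+\le\exp(y)$, we obtain
$$
\mathbb E(1-M/h)_+\le\frac{\exp(\theta h-\mu\epsilon)}{\theta h}=\frac1{K\theta h}.
$$
Since $1\le M/h+(1-M/h)_+$, it follows that
$$
\mathbb P(\tilde w^{(k)}>x)\le\frac\mu h\,\mathbb P(z_k>x)+\frac1{K\theta h}.\tag{S7}
$$

*Step 3: summing over the splits.* The function $\phi_k$ increases continuously from $0$ to $1$. The $z_k$ are independent, so $\sum_k\mathbb E\,\phi_k(z_k)=1$. Integrating (S7) against $d\phi_k$ and summing over $k$ yields
$$
\sum_k\mathbb E\,\phi_k(\tilde w^{(k)})\le\frac{\mu\theta+1}{\mu\epsilon-\log K}
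\le\frac{\mu\epsilon/(1-\epsilon)+1}{\mu\epsilon(1-\epsilon)+1}\le\frac1{(1-\epsilon)^2}.
$$
Here we used $\theta\le\epsilon/(1-\epsilon)$ and $\log K\le\mu\epsilon^2-1$. Together with (S6), this proves (S5). ∎

### S2.8 Proof of Corollary 7

If $j\in\mathcal R$ and $|\mathcal R|\ge r$, then $\min\{\bar e_j,m/(\alpha r)\}\ge m/(\alpha|\mathcal R|)$. Hence
$$
\mathrm{FDR}\le\frac\alpha m\sum_{j\text{ null}}\mathbb E\min\Big\{\bar e_j,\frac m{\alpha r}\Big\}+\mathbb P(1\le|\mathcal R|<r).
$$
Apply Theorem 6(b) with $\ell=\alpha rc/m$.

Since $\bar e_j\le c$, every nonempty rejection set has size at least $m/(\alpha c)$. Choosing $r=m/(\alpha c)$ removes the last term and gives
$$
\mathrm{FDR}\le\pi_0\alpha\big\{1+(1+\log K)^{1/4}\big\}^4=(1+o(1))\,\pi_0\alpha\log K .\qquad∎
$$
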